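# A Short Proof that Random Walk Examples Are More Powerful than Independent Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elbaz, Lee, Servedio and Wan proved that if one-way functions exist, then some concept class can be learned efficiently from a random walk on the Boolean hypercube but not from independent uniform examples. We give a short proof of their theorem, under the same assumption and for every accuracy and confidence parameter. The class is defined by a one-line formula. Hardness follows from a single hybrid argument, and the random walk learner does nothing but take the exclusive-or of consecutive labels.

## 1 Introduction

Two examples that differ in one attribute show a learner what that attribute does. A random walk supplies such pairs at every step, while an independent sample almost never contains one. Elbaz, Lee, Servedio and Wan [6] showed that this difference can decide whether a learning problem is tractable. The purpose of this paper is to give a simpler proof of their result.

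### 1.1 Background

Learning from examples produced by a Markov chain goes back to Aldous and Vazirani [1]. Bartlett, Fischer and Höffgen [3] introduced the Random Walk model on $\{0,1\}^n$. Bshouty *et al.* [4] showed that polynomial-size DNF formulas are efficiently learnable in it, and Cornacchia, Mikulincer and Mossel [5] recently showed that stochastic gradient descent can exploit random walk examples to learn juntas.

The separation of Elbaz *et al.* [6] uses a sequence of pseudorandom functions, placed on regions of geometrically decreasing weight, each of which masks the seed of its predecessor. Their proof first builds a class that the walk can learn only to accuracy $3/4$, and then combines many copies of it into a second class. Both hardness and learnability are proved for each class. Feldman [7] later used a sequence of seeds to show that membership queries help in agnostic learning. He encoded the seeds as parity functions masked by pseudorandom bits.

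Awasthi, Feldman and Kanade [2, Theorem F.1] give a shorter argument for a separation involving local membership queries, and remark that it applies to random walks. In their class a single pseudorandom function masks the bits of its *own* seed. They infer from pseudorandomness that the labels look random, but give no reduction, and the natural reduction would need the seed in order to produce the labels. This obstacle had already led Elbaz *et al.* to set aside a similar class [6, Section 3.1]. The analogous inference for bit encryption is false under the Learning with Errors assumption [9]. We do not claim that the class of [2] is easy to learn, only that the argument as written does not derive its hardness from one-way functions.

### 1.2 Our Results

We give a new proof of the main theorem of [6].

**Theorem 1.** *Suppose that one-way functions exist. Then there is a concept class $\mathcal C$ that is PAC learnable in polynomial time from random walk examples, but not from independent uniform examples.*

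As in [6], one class works for all $\epsilon$ and $\delta$, and the learner runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. Also as in [6], independent examples do not even allow efficient prediction with nonnegligible advantage. The class has at most $2^{n^2}$ concepts on $n$ variables, so the obstacle is computation and not sample size. In addition, our learner is proper.

We owe the sequence of seeds and the geometric weights to [6], and the masked parity to [7]. The hybrid and coupon collector arguments are standard. Our contribution is an arrangement of these ideas that makes most of the original proof unnecessary:

- One formula labels every region, and the input of the pseudorandom function also selects the region. There is no intermediate class, and one hybrid argument replaces two nested ones.
- The seeds form a cycle, one link of which lies on an exponentially small region. The hardness proof cuts the cycle at that link. The learner can recover every seed by the same rule, so it needs no exhaustive search when $\epsilon$ is tiny.
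- The coordinates come in pairs, which lets us analyze the given walk directly. We need no auxiliary oracle, no learning in stages and no Chernoff bound.

The only outside result that we use is the construction of pseudorandom functions from one-way functions. Section 2 states it together with the definitions, and Section 3 contains the whole proof.

## 2 Preliminaries

### 2.1 Notation

We write $x[i]$ for bit $i$ of a string $x$. For $a,y\in\{0,1\}^k$ we put $\langle a,y\rangle=\bigoplus_{i=1}^k a[i]\,y[i]$. A quantity is *negligible* if it is eventually smaller than every inverse polynomial. A *coin* is a uniform bit independent of all other choices, and p.p.t. stands for probabilistic polynomial time.

### 2.2 Learning Models

A concept class is a union $\mathcal C=\bigcup_n\mathcal C_n$, where $\mathcal C_n$ is a set of functions $c:\{0,1\}^n\to\{0,1\}$. We consider two sources of labelled examples $(w,c(w))$. The oracle $EX_U(c)$ chooses each point $w$ uniformly and independently. The oracle $EX_{RW}(c)$ chooses its first point uniformly, and obtains each later point by flipping one uniformly chosen coordinate of the previous point.

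**Definition 1.** *The class $\mathcal C$ is* PAC learnable in polynomial time *from one of these oracles if some algorithm does the following for all $n$, all $c\in\mathcal C_n$ and all $\epsilon,\delta\in(0,1)$. Given $n,\epsilon,\delta$ and the oracle for $c$, it runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. With probability at least $1-\delta$ it outputs a circuit that disagrees with $c$ on at most an $\epsilon$ fraction of $\{0,1\}^n$.*

### 2.3 Background from Cryptography

**Definition 2.** *A family of functions $f_r:\{0,1\}^k\to\{0,1\}$, indexed by seeds $r\in\{0,1\}^k$ for all $k\ge1$, is* pseudorandom *if $f_r(x)$ is computable from $(r,x)$ in deterministic polynomial time, and for every p.p.t. oracle algorithm $D$ the advantage*

$$\Big|\Pr_r\big[D^{f_r}(1^k)\text{ accepts}\big]-\Pr_g\big[D^{g}(1^k)\text{ accepts}\big]\Big|$$

*is negligible. Here $r$ is a uniform seed and $g$ is a uniformly random function from $\{0,1\}^k$ to $\{0,1\}$.*

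**Fact 1** ([8, 10])**.** *If one-way functions exist, then so does a pseudorandom family.*

We fix such a family from now on.

## 3 The Separation

Consider the function $f_r(x)\oplus\langle a,y\rangle$. A step of the walk that flips $y[i]$ reveals $a[i]$. Independent examples almost never repeat $x$, so for them the mask $f_r(x)$ hides $a$, provided that $r$ is independent of $a$. The walk must learn $r$ as well, so we hide $r$ in the same way on a smaller region, and continue.

### 3.1 The Concept Class $\mathcal C$

Let $n\ge2$ and $k=\lfloor n/2\rfloor$. We write a point as $(x,y)$ with $x,y\in\{0,1\}^k$. If $n$ is odd, there is also a spare coordinate, which the concepts ignore. The *level* $\ell(x)\in\{0,\dots,k\}$ of the point is the number of leading zeros of $x$. For uniform $x$ and $0\le j\le k$,

$$\Pr[\ell(x)\ge j]=2^{-j}\qquad\text{and}\qquad \Pr[\ell(x)=j]\ge 2^{-j-1}.$$

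The class $\mathcal C_n$ contains one concept for each list $s=(s_0,\dots,s_k)$ of $k$-bit seeds:

$$c_s(x,y)=f_{s_j}(x)\oplus\langle s_{j-1},y\rangle,\qquad\text{where } j=\ell(x). \tag{1}$$

Seed indices are read modulo $k+1$, so that $s_{-1}=s_k$.

### 3.2 Uniform Distribution Algorithms Cannot Learn $\mathcal C$

**Lemma 1.** *Let $m=m(n)$ be a polynomial and let $s$ be uniformly random. No p.p.t. test $T$ distinguishes, with nonnegligible advantage, $m$ independent uniform points labelled by $c_s$ from $m$ independent uniform points labelled by coins.*

*Proof.* For $0\le t\le k$, let $H_t$ be the following experiment. Draw $s$ and the $m$ points, label the points of level less than $t$ by $c_s$, and label the others by coins. Let $p_t$ be the probability that $T$ accepts the resulting sample. In $H_0$ all labels are coins. In $H_k$ all labels come from $c_s$ unless some point has $x=0^k$, which happens with probability at most $m2^{-k}$. It therefore suffices to show that $|p_k-p_0|$ is negligible.

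We define a distinguisher $D$ with oracle $g$ (one for even $n$ and one for odd $n$). It chooses $t\in\{0,\dots,k-1\}$, the seeds $s_{-1},\dots,s_{t-1}$ and the $m$ points, all uniformly and independently. It then runs $T$ on these points, giving a point $(x,y)$ of level $j$ the label

$$\begin{cases} f_{s_j}(x)\oplus\langle s_{j-1},y\rangle & \text{if } j<t,\\ g(x)\oplus\langle s_{t-1},y\rangle & \text{if } j=t,\\ \text{a coin} & \text{if } j>t.\end{cases}$$

Since $t<k$, the indices $-1,0,\dots,t$ are distinct modulo $k+1$, so $s_t$ is not among the seeds that $D$ chooses. If $g=f_r$ for a uniform $r$, then $r$ plays the role of $s_t$, and the sample is distributed exactly as in $H_{t+1}$.

If $g$ is a random function and the $m$ strings $x$ are distinct, then the labels at level $t$ are coins, as in $H_t$. The strings fail to be distinct with probability at most $m^22^{-k}$. Averaging over $t$, the advantage of $D$ is therefore at least

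$$\Big|\frac1k\sum_{t=0}^{k-1}(p_{t+1}-p_t)\Big|-m^22^{-k}=\frac{|p_k-p_0|}{k}-m^22^{-k}.$$

By Definition 2 this advantage is negligible, and hence so is $|p_k-p_0|$. ∎

Now suppose that an algorithm $A$ learns $\mathcal C$ from $EX_U$, and let the polynomial $m-1$ bound its running time for $\epsilon=\delta=1/4$. Let $T$ run $A$ for at most $m-1$ steps on the first $m-1$ examples, and accept if $A$ outputs a circuit that predicts the last label. With labels from $c_s$, this test accepts with probability at least $(3/4)^2=9/16$. With coins as labels, it accepts with probability at most $1/2$. This contradicts Lemma 1, so $\mathcal C$ is not learnable in polynomial time from independent uniform examples. The same test rules out any nonnegligible advantage in predicting a fresh label.

### 3.3 Random Walk Algorithms Can Learn $\mathcal C$

**Lemma 2.** *There is an algorithm that, for every $s$ and all $\epsilon,\delta\in(0,1)$, uses $EX_{RW}(c_s)$, runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, and with probability at least $1-\delta$ outputs a concept in $\mathcal C_n$ with error at most $\epsilon$.*

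*Proof.* By (1), if a step of the walk flips $y[i]$ at a point of level $j$, then the exclusive-or of the two labels is $s_{j-1}[i]$. The algorithm follows the walk for $B$ blocks of $L+1$ steps each, where

$$L=\Big\lceil \frac n2\ln n\Big\rceil,\qquad B=\Big\lceil\frac{8n}{\epsilon}\ln\frac{n^2}{\delta}\Big\rceil .$$

It records every seed bit revealed in this way, sets the remaining seed bits to zero, and outputs a circuit for the resulting concept. The running time is as claimed.

Let $v=\min\{k,\lceil\log_2(1/\epsilon)\rceil\}$. It is enough that all bits of $s_{-1},\dots,s_{v-1}$ be revealed. Indeed, if $v=k$ then these are all the seeds, and the error is zero. Otherwise the output is correct on all levels below $v$, and the error is at most $2^{-v}\le\epsilon$.

Fix $1\le i\le k$ and $0\le j\le v$. Fix also a block, and condition on the walk before it. Group the coordinates into the $k$ pairs $\{x[a],y[a]\}$. Each step falls in a given pair with probability $2/n$. So the probability that the first $L$ steps of the block miss some pair is at most $ke^{-2L/n}\le k/n\le1/2$.

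Condition further on which pair, if any, each of these $L$ steps falls in. A step that falls in pair $a$ then flips $x[a]$ with probability $1/2$, independently of the other steps. Hence, if no pair is missed, $x$ is uniform after the $L$ steps, and it has level $j$ with probability at least $2^{-v-1}\ge\epsilon/4$. The last step of the block flips $y[i]$ with probability $1/n$.

Thus, whatever happened earlier, each block reveals $s_{j-1}[i]$ with probability at least $\frac12\cdot\frac\epsilon4\cdot\frac1n=\frac{\epsilon}{8n}$. The probability that no block reveals it is at most $e^{-B\epsilon/(8n)}\le\delta/n^2$. A union bound over the at most $k(k+1)\le n^2$ choices of $(i,j)$ finishes the proof. ∎

Lemma 2 and the conclusion of Section 3.2 together prove Theorem 1.
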